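\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{An Exact Condition for Privacy Loss due to Time Series Matching of Dependent Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anonymized data traces can be re-identified by matching them to past traces, and dependence between users makes this easier. For $n$ users with Gaussian traces, Takbiri et al.\ showed that a member of a group of $s$ dependent users has no privacy once the learning length $l$ and the observed length $m$ both reach $n^{2/s+\alpha}$. We give a condition that is necessary and sufficient, and that also covers correlations vanishing at any rate. It applies when groups have bounded size and a constant fraction of them are distributed like the target's group. One matching rule, which is not told the covariances, breaks privacy whenever any rule can. For non-vanishing correlations the condition is $\min(l,m)/n^{2/d}\to\infty$, where $d$ is $s$ plus the number of the group's covariances that are drawn at random. For weakly correlated trees and cliques, we find the limiting success probability of the best adversary throughout the transition.
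\end{abstract}

\section{Introduction}

Connected devices report long time series about their owners, and a common safeguard is to release these series under pseudonyms. An adversary who holds earlier, labeled data can try to undo the pseudonyms by statistical matching. Changing pseudonyms often defeats this attack but costs utility, so it matters exactly how long a series can be before privacy is lost.

A Bayesian version of this question was studied for independent users in \cite{mont} and for dependent users in \cite{dep}. For independent users with discrete data, \cite{ciss} allows a finite learning set and locates the threshold up to factors $n^{\pm\alpha}$. Takbiri, Chen, Goeckel, Houmansadr and Pishro-Nik \cite{src} treat dependent Gaussian users with a finite learning set. Their main theorem says that lengths $l,m\ge n^{2/s+\alpha}$ suffice to identify a member of a group of size $s$. If the adversary knows all parameters exactly, \cite{wcnc} lowers the observed length to $n^{4/(s(s+1))+\alpha}$, by an argument that treats every covariance in the group as random. Neither paper shows that its condition is necessary. Both begin by reconstructing the dependency graph, which requires the correlations to be sufficiently strong.

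The problem is related to database alignment \cite{cullina,dai}. For matching noisy points in fixed dimension $d$, the critical noise level is $n^{-1/d}$ \cite{knw,fan}, and in high dimension extra views can help \cite{wee}. The closest general results are those of Wang and Hu \cite{wh1}. They show that matching several shuffled views is governed by the shared information of \cite{cn,chan}, which is a minimum over partitions. In particular, two views can be matched if some set of views containing them has shared information above $\log n$. In \cite{wh2} they reach these thresholds for an unknown Gaussian law by using sample log-determinants. The max--min form of our criterion and the use of such determinants thus appear in their work first. Those thresholds compare information with $(1\pm\epsilon)\log n$, which in the present problem still leaves a factor $n^{\alpha}$ undecided.

This paper leaves no undecided range. Theorem~\ref{main} gives an explicit number $\Gamma$, computed from $n,l,m$ and the covariance matrix of the group, such that the user has no privacy if and only if $\Gamma\to\infty$. Theorem~\ref{strong} treats non-vanishing correlations. It replaces the factor $n^\alpha$ in \cite{src} by any divergent sequence, obtains the smaller exponent of \cite{wcnc} from learning data alone, extends that exponent to all graphs, and proves the resulting conditions necessary. Theorem~\ref{weak} gives the limiting success probability for correlations too weak to be detected pair by pair. The main difficulty is the critical case, where the information exceeds the threshold by a bounded amount and other members of the group remain unidentified.

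Section~\ref{frame} sets up the model and defines $\Gamma$. Section~\ref{analysis} contains the analysis and the theorems, and Section~\ref{concl} concludes.

\section{Framework}\label{frame}

There are $n$ users. User $u$ has an actual trace $\mathbf X_u$ of length $m$ and a learning trace $\mathbf W_u$ of length $l$. Given the parameters, the data of the $n$ users at these $m+l$ times are i.i.d.\ nonsingular Gaussian vectors, in which user $u$ has mean $\mu_u$ and variance $\sigma^2$. An independent uniform permutation $\Pi$ produces the observed traces $\mathbf Y_{\Pi(u)}=\mathbf X_u$. We put
\[N=\min(l,m)\]
and assume $N/\log n\to\infty$; all thresholds below lie in this range. Logarithms are natural, limits of random quantities are in probability, and $O_P(1)$ means bounded in probability. Positive constants $c,K$ do not depend on $n$ and may change from line to line.

\noindent\textbf{Association Graph:} Two users are adjacent if their covariance is nonzero. The components of this graph are the \emph{groups}. Different groups have independent parameters and data. Group~1 is $V=\{1,\dots,s\}$, with $s$ fixed, and its covariance matrix is $\Sigma$. A fixed set $F$ of its edges, possibly empty, carries random covariances. Let
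\[\theta=\big((\mu_u)_{u\in V},(\Sigma_{uv})_{uv\in F}\big),\qquad d=s+|F|.\]
The law of $\theta$ does not depend on $n$, and every subvector of $\theta$ has a bounded density. The other entries of $\Sigma$ are deterministic. They may depend on $n$ in any way, provided that $\|\Sigma^{-1}\|=O_P(1)$. The setting of \cite{src} corresponds to $F=\emptyset$ and i.i.d.\ means.

The population is \emph{bounded} if its group sizes are bounded by a constant. It is \emph{crowded} if at least $cn$ groups have the same law as Group~1. A lower bound needs some assumption of the second kind, since a group of unique shape may be recognizable from its shape alone.

\noindent\textbf{Adversary Model:} The adversary sees $\mathbf W$ and $\mathbf Y$. Our attacks use only these data and the sets $V$ and $F$. Our impossibility results hold even if the adversary also knows the whole graph, all priors and all deterministic covariances.

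\begin{define}[\cite{src}]
User~1 has \emph{no privacy} at time $k$ if some estimator satisfies $\PP_e=\PP(\widehat X_1(k)\ne X_1(k))\to0$.
\end{define}

The observed values at time $k$ are almost surely distinct. The task is therefore to guess $\Pi(1)$, and \emph{success} means a correct guess.

\noindent\textbf{Identification Margin:} Add a vertex $0$ to represent the learning data. Put $V_0=V\cup\{0\}$, $Z_0=(\mathbf W_u)_{u\in V}$, $Z_u=\mathbf X_u$ and $Z_B=(Z_u)_{u\in B}$. A set $B\subseteq V_0$ is \emph{closed} if no edge of $F$ has exactly one end in $B$. For closed $B$, let $\theta_B$ consist of the means and random covariances within $B\setminus\{0\}$, and let $d(B)$ be its dimension. Partitions have closed blocks unless we say otherwise. A \emph{split} is a partition with at least two blocks.

For a positive definite $s\times s$ matrix $A$, let $A_B$ be its principal submatrix on $B\setminus\{0\}$; an empty determinant equals 1. Put $\nu=m-s$. For a partition $P$ of a closed set $U$, define
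\begin{align*}
C_A(P)&=\frac\nu2\log\frac{\prod_{B\in P}\det A_B}{\det A_U},\\
\Delta_A(P)&=C_A(P)+\frac{d(P)}2\log N-(|P|-1)\log n .
\end{align*}
Here $d(P)=d(U\setminus B_0)$ if $0$ lies in the block $B_0$ of $P$, and $d(P)=0$ if $0\notin U$. Informally, the first two terms of $\Delta_A$ measure the evidence that the blocks belong together, and the last is the cost of searching for them. The \emph{identification margin} is
\begin{equation}\label{gamma}
\Gamma=\max_{U}\ \min_{P}\ \frac{\Delta_\Sigma(P)}{\sqrt{1+C_\Sigma(P)}},
\end{equation}
where $U$ ranges over closed sets containing $0$ and $1$, and $P$ ranges over splits of $U$. If $F=\emptyset$, then $\Gamma$ is deterministic.

\section{Exact Impact of Training Data and Dependency on Privacy}\label{analysis}

We first construct an attack (Lemma~\ref{attack}) and then prove matching limits on all attacks (Lemmas~\ref{dens}--\ref{conv}).

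Let $S$ be the centered sample covariance matrix of $(\mathbf X_u)_{u\in V}$, with divisor $m$. Write $C=C_S$ and $\Delta=\Delta_S$. With the same ranges as in \eqref{gamma}, put
\begin{align*}
M&=\max_U\min_P\Delta(P),\\
M^-&=\max_U\min_P\{\Delta(P)-C(P)^{1/3}\}.
\end{align*}
We use three elementary facts. First, $C_A\ge0$ by Fischer's inequality, and $C_A$ and $\Delta_A$ are \emph{additive}: refining one block of $P$ by a partition $Q$ adds $C_A(Q)$ and $\Delta_A(Q)$, respectively.

Second, let $A^P$ keep the entries of $A_U$ that join different blocks, with zeros elsewhere. If $A$ and $A^{-1}$ are bounded, then
\begin{equation}\label{quad}
\begin{gathered}
C_A(P)\asymp\nu\|A^P\|^2,\qquad \nabla_AC_A(P)=O(\nu\|A^P\|),\\
\nabla_A^2C_A(P)=O(\nu).
\end{gathered}
\end{equation}
Indeed, $C_A(P)=\frac\nu2\sum_i(\lambda_i-\log(1+\lambda_i))$, where the $\lambda_i$ are the eigenvalues of the traceless matrix $(A_U-A^P)^{-1}A^P$, and the gradient is $\frac\nu2((A_U-A^P)^{-1}-A_U^{-1})$. Since $S-\Sigma=O_P(m^{-1/2})$, it follows that
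\begin{equation}\label{fluct}
C(P)-C_\Sigma(P)=O_P\Big(\sqrt{1+C_\Sigma(P)}\Big).
\end{equation}

Third, by Bernstein's inequality and a union bound, the sample covariances between traces of different groups are uniformly $O_P(\sqrt{(\log n)/m})$.

The attack searches for the group and matches it in one step. A \emph{candidate} consists of a closed set $U\supseteq\{0,1\}$ and an injection $\phi$ from $U\setminus\{0\}$ to the observed traces. Compute $C^\phi$ and $\Delta^\phi$ from the traces $\mathbf Y_{\phi(u)}$. Let $\hat\theta_U^\phi$ be the estimate of $\theta_U$ given by their sample means and covariances, and let $\hat\theta^W$ be the corresponding estimate of $\theta$ from $Z_0$. The \emph{score} of the candidate is
\[
\min_{P}\{\Delta^\phi(P)-C^\phi(P)^{1/3}\}-\sqrt N\,\|\hat\theta^\phi_U-\hat\theta^W_U\|_\infty ,
\]
where $P$ ranges over splits of $U$. The \emph{score rule} returns $\phi(1)$ for a candidate of highest score. There are $O(n^s)$ candidates.

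\begin{lem}\label{attack}
In a bounded population, the score rule satisfies $\PP(\text{failure},\,M^-\ge\gamma_n)\to0$ for every sequence $\gamma_n\to\infty$.
\end{lem}

\begin{proof}
We may take $\Pi$ to be the identity. Some candidate with $\phi$ equal to the identity has score at least $M^--O_P(1)$. It suffices to show that the highest score with $\phi(1)\ne1$ is at most $O_P(1)$.

Divide $U$ into blocks according to the group containing $\phi(u)$, placing $0$ with the users mapped into Group~1. Call this division $P$ the \emph{type} of $\phi$. If $P$ has one block, the distance in the score is at least $\min_{v\in V\setminus\{1\}}|\mu_1-\mu_v|-o_P(1)$. If some block is not closed, an edge of $F$ is mapped across two groups. The distance is then at least $\min_{uv\in F}|\Sigma_{uv}|-o_P(1)$, uniformly in $\phi$. Both minima are almost surely positive and have fixed laws. The first term of the score is at most $\frac d2\log N$, as the split $\{\{0\},U\setminus\{0\}\}$ shows. Hence these scores tend to $-\infty$ uniformly.

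Every remaining type $P$ is a split, and $O(n^{|P|-1})$ candidates have that type. Fix one of them and condition on all parameters. Its blocks of traces are independent. Wilks' distribution \cite[Sec.~9.3]{anderson} states that, for independent Gaussian blocks of sizes $p_1,p_2,\dots$, the sample determinant divided by the product of the block determinants is distributed as a product of independent variables
\[
\mathrm{Beta}\Big(\frac{m-\bar p_i-j}2,\frac{\bar p_i}2\Big),\qquad i\ge2,\quad 1\le j\le p_i,
\]
where $\bar p_i=p_1+\dots+p_{i-1}$. There are at most $s$ factors. Each is stochastically larger than $\mathrm{Beta}(\nu/2,s)$, which is a product of independent $\mathrm{Beta}(\nu/2+i,1)$ variables, $0\le i<s$. So $C^\phi(P)$ is stochastically smaller than a sum of $s^2$ independent standard exponentials, and
\begin{equation}\label{wilks}
\EE\exp\{C^\phi(P)-C^\phi(P)^{1/3}\}\le K.
\end{equation}

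The determinant ratio depends only on the subspaces of $\mathbb R^{m-1}$ spanned by the centered traces of each block. By rotation invariance, these subspaces are uniform and independent of the parameters, the sample means and the within-block sample covariances. Thus $C^\phi(P)$ is independent of
\[
T^\phi=\sqrt N\,\|\hat\theta^\phi_{U\setminus B_0}-\theta_{U\setminus B_0}\|_\infty .
\]
The estimate in $T^\phi$ is computed from other groups, so it is independent of $\theta$. The bounded density of $\theta_{U\setminus B_0}$ gives $\EE e^{-T^\phi}\le KN^{-d(P)/2}$. With \eqref{wilks}, this yields
\[
\EE\exp\{\Delta^\phi(P)-C^\phi(P)^{1/3}-T^\phi\}\le Kn^{-(|P|-1)}.
\]
Sum over candidates and apply Markov's inequality: the largest of these exponents is at most $O_P(1)$. Each score exceeds its exponent by at most $\sqrt N\|\hat\theta^W-\theta\|_\infty=O_P(1)$.
\end{proof}

We next show that $\Delta$ accounts for all the available evidence, up to a bounded error. Let $p(Z_B)$ be the density of $Z_B$ with $\theta$ integrated out. The proof is a version of the Bayesian expansion of Clarke and Barron \cite{cb}.

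\begin{lem}\label{dens}
For every split $P$ of a closed set $U$,
\[
\log\frac{p(Z_U)}{\prod_{B\in P}p(Z_B)}=\Delta(P)+(|P|-1)\log n+O_P(1).
\]
\end{lem}

\begin{proof}
Fix a closed $B$. If $0\notin B$, put $\vartheta=\theta_B$ and give each coordinate the sample size $n_i=m$. If $0\in B$, put $\vartheta=\theta$, with $n_i=\max(l,m)$ for the coordinates of $\theta_B$ and $n_i=l$ for the others. With $v=\prod_i\sqrt{n_i}$, we claim that
\begin{equation}\label{laplace}
\log\frac{p(Z_B\mid\vartheta)}{p(Z_B)}=\log v+O_P(1).
\end{equation}

For large $K$, with probability close to one, sample moments estimate every $\vartheta_i$ within $K/\sqrt{n_i}$. Under the product of the marginal laws of $\vartheta$ and $Z_B$, this event has probability $O_K(1/v)$. The probability that it occurs while the ratio in \eqref{laplace} is below $\eta v$ is therefore $O_K(\eta)$. This proves the lower bound.

For the upper bound, tile the parameter space by boxes with sides $n_i^{-1/2}$. Only $O_K(v)$ boxes meet $\{\|\vartheta\|_\infty\le K\}$. So the prior mass $w$ of the box containing $\vartheta$ satisfies $-\log w\le\log v+O_P(1)$. By Jensen's inequality, the left side of \eqref{laplace} is at most $-\log w$ plus the prior average, over $\vartheta'$ in that box, of $\log(p(Z_B|\vartheta)/p(Z_B|\vartheta'))$. When $\|\Sigma^{-1}\|\le K$, the divergence between these two Gaussian laws is $O_K(1)$. The absolute first moment of a log-likelihood ratio is at most the divergence plus 2. Hence the average is $O_P(1)$, proving \eqref{laplace}.

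The Gaussian likelihood ratio statistic has a parameter-free law with a chi-squared limit, so
\[
-\log p(Z_{B\setminus\{0\}}\mid\theta)=\tfrac m2\log\det(2\pi eS_B)+O_P(1).
\]
Combine this with \eqref{laplace} for $U$ and for each block. The factors $p(Z_0|\theta)$ cancel. The terms $\log v$ contribute $\frac{d(P)}2\log N$, because $ml/\max(l,m)=N$. Finally, replacing $m$ by $\nu$ costs $O_P(1)$, since $\log\det S_B=O_P(1)$.
\end{proof}

The following lemma concerns an abstract \emph{list problem}. Draw $r$ independent rows from a law $R$ with coordinates $0,\dots,\kappa$, where $\kappa\ge1$ is fixed. List $b$ contains coordinate $b$ of every row. List 0 is shown in order, and the other lists are shuffled by independent uniform permutations $\pi_1,\dots,\pi_\kappa$. Let $f_I$ be the joint density of the coordinates in $I$ with respect to the product of their marginals. The proof reveals one row at a time, in the spirit of Radhakrishnan's proof of Br\'egman's theorem \cite{radha}.

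\begin{lem}\label{lists}
Suppose that $r\to\infty$, $\epsilon\to0$, and $f_I\le\epsilon r^{|I|-1}$ whenever $|I|\ge2$. Then:
\begin{itemize}
\item[(a)] every guess of $\pi_1(1)$ is correct with probability $o(1)$;
\item[(b)] the mutual information between list 0 and the collection of shuffled lists is $o(r)$.
\end{itemize}
\end{lem}

\begin{proof}
Put $f=f_{\{0,\dots,\kappa\}}$ and $J=\EE_R\log f$. Let $\mathcal D\ge0$ be the divergence of the law of the lists from their law with independent coordinates. Let $h_j$ be the entropy of the positions of the first row, given the lists, in an instance with $j$ rows. The chain rule and Bayes' formula give
\begin{equation}\label{chain}
\sum_{j=1}^rh_j=H(\pi\mid\text{lists})=\kappa\log r!-rJ+\mathcal D .
\end{equation}

In the instance with $j$ rows, consider all tuples made of the first entry of list 0 and one entry of each other list. Let $G$ be the sum of $f$ over these tuples. Let $G'$ be the sum over those tuples whose entry in list 1 belongs to the first row.

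The rows from which a tuple is drawn define a partition $Q$ of $\{0,\dots,\kappa\}$, and at most $j^{|Q|-1}$ tuples have a given $Q$. Such a tuple has density $\prod_{I\in Q}f_I$ with respect to the product of the marginals. Its expected value of $f$ is thus 1 if all blocks are singletons, and at most $\epsilon r^{\kappa+1-|Q|}$ otherwise. Hence
\[
\EE G\le j^\kappa+K\epsilon r^\kappa,\qquad \EE G'\le K\epsilon r^\kappa .
\]
Gibbs' inequality, applied to the distribution $f/G$ on tuples, gives $h_j\le\log\EE G-J$. By \eqref{chain},
\[
\mathcal D\le r\int_0^1\log(1+K\epsilon x^{-\kappa})\,dx=o(r).
\]
The mutual information in (b) is at most $\mathcal D$, so (b) follows.

Let $a$ be the best success probability in (a). It is also attainable with $j\le r$ rows, since extra rows can be simulated. Apply Gibbs' inequality to the equal mixture of $f/G$ and the distribution proportional to $f$ on the tuples that agree with the guess. The true tuple gets mass at least $f/(2G)$, and at least $f/(2G')$ if the guess is correct. Using $\log x\le x$, we get
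\[
h_j\le\log2-J+\kappa\log r+a\log\epsilon+\frac{\EE G}{r^\kappa}+\frac{\EE G'}{\epsilon r^\kappa}.
\]
Insert this in \eqref{chain}, and use $\mathcal D\ge0$ and $\log r!\ge r\log r-r$. The result is $a\log(1/\epsilon)\le K$.
\end{proof}

We now transfer these bounds to the users. A family of two or more blocks of a partition is regarded as a split of its union. Part (b) below handles the critical case.

\begin{lem}\label{reduce}
Let the population be crowded, let $P^*$ be a fixed partition of $V_0$, and let $\gamma_n\to\infty$. Let $\cA=\cA_n$ be an event determined by $(\theta,Z_{V_0})$ on which $\Delta(I)\le-\gamma_n$ for every family $I$ of two or more blocks of $P^*$. The following hold for every adversary.
\begin{itemize}
\item[(a)] If $P^*$ separates 0 from 1, then $\PP(\text{success},\cA)\to0$.
\item[(b)] Suppose that a block $U$ of $P^*$ has a split $\{U\setminus D,D\}$ with $0\in U\setminus D$, $1\in D$ and $N^{d(D)/2}\asymp n$. If $\Delta(\{U\setminus D,D\})\le K$ on $\cA$ and $\PP(\cA)\ge c$, then $\liminf\PP_e>0$.
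\end{itemize}
\end{lem}

\begin{proof}
By passing to subsequences, we may assume $\PP(\cA)\ge c$ in both parts. We shrink $\cA$ in a few steps, each losing an arbitrarily small fixed probability.

First require the errors in Lemma~\ref{dens} to be at most a large constant. In part (b), also require that $\|\theta\|_\infty\le K$, and that $\theta_D$ and its estimates from $Z_0$ and from $Z_D$ all lie in one cell of a grid of mesh $K/\sqrt N$. For large $K$ this fails with small probability under a uniformly shifted grid, and hence under some fixed shift.

Next fix a small $\eta>0$ and cycle indefinitely through the blocks $B\in P^*$. At each step, delete the values of $Z_B$ given which the current event has probability below $\eta$. Each value loses mass only once, so the total loss is at most $|P^*|\eta$. By monotone convergence, the limiting event $\cA'$ satisfies $\PP(\cA'\mid Z_B)\ge\eta$ almost surely on $\cA'$, for each $B$. Let $R$ be the law of $(Z_B)_{B\in P^*}$ given $\cA'$, with the block of 0 as coordinate 0. Lemma~\ref{dens} gives
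\[
f_I\le\eta^{-|I|}e^{K-\gamma_n}n^{|I|-1},\qquad |I|\ge2 .
\]

Among the groups distributed as Group~1, condition on the set of those whose copy of $\cA'$ occurs, and suppose that it includes Group~1. Its size is $r\asymp n$ with probability tending to one. These groups are independent rows with law $R$, so Lemma~\ref{lists} applies if $|P^*|\ge2$. From the shuffled lists one can simulate the adversary's view: generate the other groups from their conditional laws, and give all traces fresh random pseudonyms. Finding the trace of user~1 then locates the list entry that contains it. Part (a) follows from Lemma~\ref{lists}(a).

For (b), write coordinate 0 as $(\xi,\zeta)=(Z_{U\setminus D},Z_D)$, and shuffle the $\zeta$'s by one more uniform permutation $\tau$. By the same simulation, it suffices to bound from below the least error probability $\varepsilon_*$ in guessing $\tau(1)$ from all the lists.

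Under $R$, both $\xi$ and $\zeta$ determine the same grid cell. Since $N^{d(D)/2}\asymp r$ and $\theta_D$ has a bounded density, there is a constant $K$ such that at most $Kr$ cells occur, each with $R$-mass at most $K/r$. By Lemma~\ref{dens}, we may also assume that the $R$-law of $(\xi,\zeta)$ is at most $Kr\,\PP_\xi\otimes\PP_\zeta$, where $\PP_\xi$ and $\PP_\zeta$ are the unconditioned laws.

Call a cell \emph{good} if its $R$-mass is at least $1/(6Kr)$ and its masses under $\PP_\xi$ and $\PP_\zeta$ are at most $6K/r$. Each of these three requirements excludes $R$-mass at most $1/6$. The expected number of good cells containing exactly two rows is therefore at least
\[
\binom r2\frac1{12Kr}\Big(1-\frac Kr\Big)^r\ge cr .
\]
In a good cell, $(\xi,\zeta)$ has a conditional density $g\le\Lambda=216K^4$ with respect to a product probability measure. The Bayes error in choosing between the two pairings of two rows is
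\begin{align*}
&\frac12\int\min\{g(x,y)g(x',y'),\,g(x,y')g(x',y)\}\\
&\ge\frac1{2\Lambda^2}\int g(x,y)g(x',y')g(x,y')g(x',y)\ \ge\ \frac1{2\Lambda^2},
\end{align*}
where the last step uses the Cauchy--Schwarz inequality twice. Given only the $\xi$ and $\zeta$ lists, the posterior of $\tau$ factors over cells. Conditional entropy is at least Bayes error, so $\tau$ has entropy at least $cr$ given these two lists.

The other lists, if any, depend on $\tau$ and these two lists only through the correctly paired list 0. By Lemma~\ref{lists}(b), they reduce the entropy by $o(r)$. Subadditivity and symmetry of the rows now give $H(\tau(1)\mid\text{all lists})\ge c-o(1)$.

Let $n_1$ be the number of rows in the cell of row 1. Then $\EE\log^2n_1\le\EE n_1\le1+K$. Fano's argument and Cauchy--Schwarz give
\[
H(\tau(1)\mid\text{all lists})\le H_2(\varepsilon_*)+\sqrt{(1+K)\varepsilon_*},
\]
where $H_2$ is the binary entropy. So $\varepsilon_*$ is bounded away from zero.
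\end{proof}

It remains to find a partition to which Lemma~\ref{reduce} applies. We minimize a penalized objective over partitions, a device from the theory of shared information \cite{chan}.

\begin{lem}\label{conv}
In a crowded population, every adversary satisfies:
\begin{itemize}
\item[(a)] $\PP(\text{success},\,M\le-\gamma_n)\to0$ for every $\gamma_n\to\infty$;
\item[(b)] if $\Gamma$ does not tend to $\infty$, then $\limsup\PP_e>0$.
\end{itemize}
\end{lem}

\begin{proof}
For $\gamma>0$, let $P^*$ minimize $\Delta(P)+\gamma|P|$ over partitions of $V_0$. Comparing it with its coarsenings and refinements, and using additivity, gives
\begin{equation}\label{opt}
\Delta(I)\le-\gamma,\qquad \Delta(Q)\ge-s\gamma
\end{equation}
for every family $I$ of two or more blocks and every split $Q$ of one block. Take $\gamma=\gamma_n/(s+1)$. If $M\le-\gamma_n$, the second inequality forces $P^*$ to separate 0 from 1. Applying Lemma~\ref{reduce}(a) to each possible value of $P^*$ proves (a).

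For (b), pass to a subsequence along which the deterministic entries of $\Sigma$ converge and the event $\{\Gamma\le L,\ \|\Sigma^{-1}\|\le L\}$ has probability at least $c$, for some constant $L>0$. We shrink this event several times, keeping its probability bounded away from zero.

Join two vertices of $V_0$ if they form an edge of $F$ or their deterministic covariance has a nonzero limit. Call the components \emph{clusters}. By \eqref{quad} and \eqref{fluct}, if a split of a union of clusters divides a cluster, then both its $\Delta$ and its ratio in \eqref{gamma} tend to $\infty$. So, for each union of clusters $U\supseteq\{0,1\}$, we may fix a split $P_U$ into unions of clusters such that, on our event,
\begin{equation}\label{pu}
\Delta_\Sigma(P_U)\le L+L\sqrt{C_\Sigma(P_U)} .
\end{equation}

\emph{Step 1: a simultaneous downward fluctuation.} Condition on $\theta$. Let $E$ be the part of $\Sigma$ between different clusters, so that $E\to0$. For distinct clusters $J,J'$ of users, put
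\[
v_{JJ'}=\sqrt{\nu/2}\;\big\|\Sigma_J^{-1/2}\Sigma_{JJ'}\Sigma_{J'}^{-1/2}\big\|_{\mathrm{Frob}} .
\]
For $P=P_U$, let $v_P^2$ be the sum of $v_{JJ'}^2$ over the unordered pairs of clusters in $U$ that $P$ separates. This is the quadratic Taylor term of $C_\Sigma(P)$ as a function of $E$. The remainder has Hessian $O(\nu\|E\|)$, and it vanishes together with its gradient when $E^P=0$. Its gradient is therefore $O(\nu\|E\|\|E^P\|)=o(\sqrt m\,v_P)$, and $C_\Sigma(P)=(1+o(1))v_P^2$.

Fix $t>0$. Form $\Sigma'$ by multiplying each nonzero block $\Sigma_{JJ'}$ by $(1-t/v_{JJ'})_+$. Then $\|\Sigma'-\Sigma\|=O(t/\sqrt m)$. Since $v_{JJ'}\le v_P$ for each separated pair, the new value of $v_P$ is at most $(v_P-t)_+$. Hence, for all $P=P_U$ at once,
\[
C_{\Sigma'}(P)\le C_\Sigma(P)-2tv_P+t^2+o(v_P).
\]
The matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ has a parameter-free law and obeys a nondegenerate central limit theorem on symmetric matrices. So $\|S-\Sigma'\|\le m^{-1/2}$ has conditional probability at least $c(t,L)>0$. On this event, \eqref{quad} gives $C(P)\le C_{\Sigma'}(P)+K_L(v_P+1)$ for large $n$, where $K_L$ does not depend on $t$. Choosing $t$ large yields
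\[
C(P)\le C_\Sigma(P)-(L+1)\sqrt{C_\Sigma(P)}+K.
\]
Together with \eqref{pu}, this gives an event of probability bounded below on which
\begin{equation}\label{low}
\Delta(P_U)+\sqrt{C(P_U)}\le K\quad\text{for all the above } U.
\end{equation}

\emph{Step 2: choosing the partition.} Along a further subsequence, the law of the finite vector $(\Delta(Q))_Q$, given this event, converges on a product of copies of $[-\infty,\infty]$. Choose a pattern of coordinates equal to $-\infty$ that has positive limiting mass. For a large $K'$ and a slowly growing $\gamma_n$, we obtain a subevent of probability bounded below on which every split satisfies
\[
\Delta(Q)\ge-K'\quad\text{or}\quad\Delta(Q)<-s\gamma_n .
\]
Take $P^*$ with $\gamma=\gamma_n$, and shrink the event and the subsequence so that $P^*$ is fixed. If it separates 0 from 1, Lemma~\ref{reduce}(a) finishes the proof.

Otherwise let $U$ be its block containing 0 and 1. By \eqref{opt}, every split of $U$ has $\Delta\ge-K'$. Since $\Delta(P^*)\le0$, the set $U$ is a union of clusters. Split $U$ by $P_U$. If 0 and 1 still share a block $U'$, split it by $P_{U'}$, and continue. In at most $s$ steps we reach a split $P'=\{D_0,\dots,D_j\}$ of $U$ with $0\in D_0$ and $1\in D_1$. Additivity and \eqref{low} give $\Delta(P')+\sqrt{C(P')}\le sK$. As $\Delta(P')\ge-K'$, both $\Delta(P')$ and $C(P')$ are bounded.

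For $i\ge1$, put $x_i=\frac{d(D_i)}2\log N-\log n$. The sum of the $x_i$ equals $\Delta(P')-C(P')$ and is bounded. Also,
\[
-K'\le\Delta(\{U\setminus D_i,D_i\})\le x_i+C(P'),
\]
so each $x_i$ is bounded below. Hence each $x_i$ is bounded, and Lemma~\ref{reduce}(b) applies with $D=D_1$.
\end{proof}

Lemmas~\ref{attack} and~\ref{conv} together give the main result.

\begin{thm}\label{main}
In the model of Section~\ref{frame}, with $\Gamma$ defined by \eqref{gamma}:
\begin{itemize}
\item if the population is bounded and $\Gamma\to\infty$, then the score rule has $\PP_e\to0$;
\item if the population is crowded and $\Gamma\not\to\infty$, then no adversary has $\PP_e\to0$;
\item if the population is crowded and $\Gamma\to-\infty$, then every adversary has $\PP_e\to1$.
\end{itemize}
Thus, in a bounded and crowded population, user~1 has no privacy if and only if $\Gamma\to\infty$.
\end{thm}

\begin{proof}
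By \eqref{fluct}, both $\Delta(P)$ and $\Delta(P)-C(P)^{1/3}$ equal $\Delta_\Sigma(P)+O_P(\sqrt{1+C_\Sigma(P)})$. So $\Gamma\to\infty$ implies $M^-\to\infty$, and $\Gamma\to-\infty$ implies $M\to-\infty$. Apply Lemmas~\ref{attack} and~\ref{conv} with a slowly growing $\gamma_n$.
\end{proof}

For an adversary who knows all parameters exactly, the theorem holds with $N=m$. Such an adversary can simulate learning traces of length $m$. Conversely, for each $n$, martingale convergence shows that long enough learning traces bring the Bayes error within $1/n$ of its value under exact knowledge.

We now specialize to non-vanishing correlations. Here sufficiency does not need the other groups to be bounded.

\begin{thm}\label{strong}
Suppose that Group~1 is connected by edges that either lie in $F$ or have covariance bounded away from zero. With $d=s+|F|$:
\begin{itemize}
\item if $\min(l,m)/n^{2/d}\to\infty$, then user~1 has no privacy;
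\item in a crowded population this condition is necessary, and if $\min(l,m)/n^{2/d}\to0$, then every adversary has $\PP_e\to1$.
\end{itemize}
\end{thm}

\begin{proof}
The splits $\{\{0\},U\setminus\{0\}\}$ give $\Gamma\le\frac d2\log N-\log n$. So the second item follows from Theorem~\ref{main}.

For the first, we use the graph-based attack of \cite{src,wcnc}. Join two traces if their sample covariance exceeds $((\log n)/m)^{1/4}$ in absolute value. With probability tending to one, no edge joins two groups and Group~1 is a component. Among all ordered components of size $s$, choose the one whose estimate of $\theta$ is closest to $\hat\theta^W$.

The correct choice is at distance $O_P(N^{-1/2})$. Other orderings of Group~1 lose with probability tending to one, because its means are almost surely distinct. The components among the remaining traces, and their estimates, are independent of $\theta$. For each fixed $K$, the probability that one of these estimates lies within $K/\sqrt N$ of $\theta$ is thus $O_K(nN^{-d/2})\to0$.
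\end{proof}

For $F=\emptyset$, this sharpens Theorem~1 of \cite{src} and shows that its exponent is optimal. For a clique with random covariances, the exponent is $4/(s(s+1))$. When $s=5$, for example, the required length falls from $n^{2/5+\alpha}$ to any divergent multiple of $n^{2/15}$.

Weak correlations produce a second transition. Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{weak}
Let the population be bounded and crowded, with $F=\emptyset$ and $s\ge2$. Suppose that:
\begin{itemize}
\item Group~1 is a tree or a clique with $b$ edges, each with correlation coefficient $\rho$;
\item $N=n^{2a+o(1)}$, where $1/s<a<1$;
\item $\rho\sqrt{bm}-\sqrt{s\log(n^2/N)}\to z\in\mathbb R$.
\end{itemize}
Then the best success probability tends to $\Phi(z)$, and the score rule attains this limit.
\end{thm}

\begin{proof}
The sample correlations $\hat\rho_{uv}$ in Group~1 are $O_P(\sqrt{(\log n)/m})$. Expanding the determinants gives $C(P)=\frac m2\sum\hat\rho_{uv}^2+o_P(1)$, where the sum is over pairs separated by $P$. Suppose that $P$ cuts $x$ edges, has $i+1$ blocks, and has $j$ users outside the block of 0. Then
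\[
\frac{\Delta(P)}{\log n}\to\frac{s(1-a)}b\,x+aj-i .
\]
In a tree or a clique, a partition of $V$ into $q$ blocks cuts at least $b(q-1)/(s-1)$ edges. For a split of $V_0$, the limit is therefore at least $(1-a)i/(s-1)$ if $j<s$, and at least $(as-1)(s-i)/(s-1)$ if $j=s$. It is positive except for the split $P_0$ of $V_0$ into singletons, where it is zero.

A set of $j<s$ users spans at most $b(j-1)/(s-1)$ edges. So the singleton split of any $U\ne V_0$ has limit at most $(1-a)(j-s)/(s-1)<0$. With probability tending to one, it follows that
\[
M=\Delta(P_0)=C(P_0)-t_n,\qquad t_n=\tfrac s2\log(n^2/N).
\]
Also, $M^-=M-O_P(t_n^{1/3})$.

Since $\Sigma$ tends to $\sigma^2$ times the identity, the variables $\sqrt m(\hat\rho_{uv}-\Sigma_{uv}/\sigma^2)$ converge in law to independent standard normals. Hence $\sqrt{2C(P_0)}-\rho\sqrt{bm}$ converges in law to $\mathcal N(0,1)$. Both $M/\sqrt{2t_n}$ and $M^-/\sqrt{2t_n}$ then converge in law to $\mathcal N(z,1)$. Apply Lemmas~\ref{attack} and~\ref{conv}(a) with $\gamma_n=t_n^{1/4}$.
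\end{proof}

At this transition, $m\rho^2/\log n\to2s(1-a)/b<2$. The true correlations are thus below $\sqrt{2(\log n)/m}$, the size of the largest chance correlation between one trace and $n$ independent traces. The theorem also shows that the condition $l,m\ge n^{2/s+\alpha}$ cannot suffice without a lower bound on the correlations. Such a bound is implicit in the graph reconstruction step of \cite{src}.

\section{Conclusion}\label{concl}

We determined when anonymization fails for dependent Gaussian users facing an adversary with finite learning data. In a bounded and crowded population, a user has no privacy exactly when the margin $\Gamma$ diverges, and one rule succeeds in every such case. With non-vanishing correlations, the critical length is $n^{2/(s+|F|)}$. With weak correlations, privacy can be lost before pairwise tests reveal the association graph, and for trees and cliques the success probability follows a normal curve. The analysis assumes a fixed group size and independence over time; we leave growing groups and temporal dependence open.

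\end{document}
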